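\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DD}{\vec{\mathcal{D}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtri}{\mathsf{d}_{\triangle}}
\newcommand{\replay}{\mathsf{Replay}}
\newcommand{\off}{\mathsf{Off}}
\newcommand{\wel}{\mathsf{Wel}}

\title{Relatively Smart Interactive Learning:\\ Unlabeled Data Can Stand In for the Marginal}
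\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dughmi and Pour showed that a learner with $m$ labeled and $O(m^2)$ unlabeled examples can match every distribution-fixed guarantee that is certifiable from $m$ unlabeled examples. Their learner places the test point in a finite pool and solves the pool optimally, so it must see all of its inputs before it acts. We remove this restriction for every interactive problem with independent inputs, bounded loss, and finitely many actions. This covers selective sampling, contextual bandits, online learning, and stochastic control.

Our main result is a black-box simulation. Consider $T$ rounds with $K$ actions per round, and any learner that is shown each future input in advance, hidden among $n$ decoys. We give an online learner that sees only $2n+1$ samples from each input distribution and reproduces the law of the entire interaction up to total variation distance $O(\sqrt{T\log K/n})$. The bound does not depend on the domain, the hypothesis class, or the feedback.

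It follows that every such problem has a relatively smart learner that uses no extra rounds or labels. It needs $O(T^2\log K/\eta^2)$ unlabeled samples for additive error $\eta$, and $O(T^2\log K/\eta)$ if a factor of two is also allowed. Both bounds are optimal. Against an adaptive adversary with finitely many moves, as in online classification with adversarial labels, certification can be dropped: one learner matches the optimal distribution-fixed learner on every marginal. This is impossible in batch learning.

Finally, we apply the simulation to online allocation under an arbitrary downward-closed constraint. Every prophet inequality that holds for known distributions also holds, with an arbitrarily small loss in the ratio, given polynomially many samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{distribution-fixed} learner \cite{BI91} is told the marginal distribution of its inputs. A basic question of semi-supervised learning is whether finitely many unlabeled samples can take the place of this knowledge \cite{BLP08}. The strongest goal is a \emph{smart} learner \cite{DS11}, which matches the best distribution-fixed learner on every marginal. No finite sample achieves this in general \cite{DKRZ94,DSS13}. Dughmi and Pour \cite{DP26a} therefore proposed \emph{relatively smart} learning, where the benchmark consists of the guarantees that can be certified from unlabeled data. In \cite{DP26b} they met this benchmark with no extra labels and quadratically many unlabeled samples.

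Their construction is strikingly general. It collects the unlabeled points, the training points and the test point into a pool, and runs the optimal learner for the uniform distribution on that pool. The hypothesis class plays no role in the analysis. What matters is that the learner makes its only decision after all inputs have arrived.

Many of the most natural uses of the marginal involve decisions that cannot wait. A selective sampler spends a label on a point because similar points are likely to come. A contextual bandit algorithm explores in the contexts that matter for later rounds. An allocation algorithm refuses a request because it expects better ones. In these problems the marginal describes the future, and the future cannot be put in a pool.

\begin{question}\label{q:one}
Is there a relatively smart semi-supervised learner, with no blow-up in rounds or labels, when the learner has to act as its inputs arrive?
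\end{question}

The obvious approaches do not give one. Estimating the marginal, or the performance of all policies, takes a number of samples that grows with the domain. We could instead add each arrival to the pool and solve the pool again. But the new optimal learner may be unrelated to the old one, and its plan may rely on actions that we did not take. We could also keep drawing new pools until the corresponding learner agrees with all our past actions. This can take exponentially many draws.

\begin{question}\label{q:two}
How much unlabeled data does interaction cost? Is the quadratic bound of batch learning still enough?
\end{question}

Certification is needed in batch learning because the target is fixed before the data is drawn. A target chosen for a particular pool can then be much harder than any target is for the marginal. Interactive problems often allow the adversary to react to the inputs, so this distinction may disappear.

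\begin{question}\label{q:three}
Are there general settings in which unlabeled data permits smart learning, with no certification at all?
\end{question}

\subsection{Results and Techniques}

We answer all three questions through one simulation theorem. Throughout this overview there are $T$ rounds, at most $K\ge2$ actions per round, and a loss in $[0,1]$.

\paragraph{Pool learners can be simulated online.}
A \emph{pool learner} is shown in advance, for each input, an unordered pool consisting of that input and $n$ independent decoys. Theorem~\ref{thm:main} turns any pool learner into an online learner that has only $2n+1$ samples from each input distribution. The two learners produce transcripts within total variation distance $\sqrt{17T\ln K/n}$, for all marginals and all environments simultaneously.

The online learner arranges its samples in pairs, so that choosing one member of every pair gives one of exponentially many candidate pools. When an input arrives, it is inserted into every candidate. The learner then replays the history on each candidate and follows one with probability proportional to the likelihood of its own past actions. These actions carry at most $T\ln K$ nats of information about the choices within the pairs. Since a future input is indistinguishable from a decoy, it has little influence on the actions taken before it arrives. A second-moment argument shows that the errors of the $T$ insertions add in squares, which gives the optimal bound.

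\paragraph{Every interactive problem has a relatively smart learner.}
For i.i.d.\ inputs, $O(T^2\log K/\eta^2)$ unlabeled samples suffice to come within $\eta$ of every certifiable guarantee, and $O(T^2\log K/\eta)$ suffice if we also allow a factor of two (Theorem~\ref{thm:relative}). The same learner attains the worst-case distribution-fixed loss. Both sample bounds are optimal in all three parameters (Theorem~\ref{thm:lower}).

\paragraph{Smart learning against adaptive adversaries.}
Suppose that the environment is an unrestricted adaptive adversary with finitely many moves per round. Then the simulation can be applied to the adversary too, and it shows that seeing the pools does not help the adversary either. This gives a smart learner (Theorem~\ref{thm:smart}). In online classification with i.i.d.\ inputs and adversarial labels, it attains the exact distribution-fixed minimax regret up to any additive error, for every class and every marginal. With no adversary, it shows that $O(T\log K/\eta^2)$ sample trajectories suffice to act $\eta$-optimally in any control problem driven by independent exogenous inputs, however large the state space is.

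\paragraph{Every prophet inequality holds with samples.}
Theorem~\ref{thm:prophet} treats online allocation with unbounded values and multiplicative guarantees. Whatever competitive ratio $\rho$ is achievable with known distributions, the ratio $\rho-\eta$ is achievable with $O(T\log K\cdot\eta^{-3}\log(2/\eta))$ samples per agent. The reduction does not need a formula for $\rho$ or any structure in the algorithm that attains it.

These results concern sample complexity, and the learners may take exponential time. Already in the batch case, \cite{DP26b} rules out a label-optimal learner that makes polynomially many ERM calls.

\subsection{Related Work}

\textbf{Smart and relatively smart learning.}
The closest work is \cite{DP26b}, from which we take the idea of solving a pool optimally. A similar device appears in Bayesian persuasion \cite{DX16}. The birthday argument that relates certifiable rates to pools is due to \cite{DP26a}, with a precursor in testable learning \cite{GKK23}. Our contribution is the passage from pools to online interaction.

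\paragraph{Unlabeled data in sequential problems.}
Online learning with stochastic inputs and adversarial labels was introduced in \cite{LM12}; see \cite{BH26} for recent oracle-efficient algorithms. Random playout uses samples as substitutes for future inputs in online learning and contextual bandits \cite{RSS12,RS16}, and \cite{VSGR26} studies prediction with a simulator of a dependent process. These works bound regret by complexity measures of particular problems. We instead reproduce the behavior of an arbitrary learner.

In stochastic control, sparse sampling avoids dependence on the state space at a cost exponential in the horizon \cite{KMN02}. Learning the product distribution has a cost that grows with the supports \cite{GHTZ21}. For discounted MDPs with a finite controlled state space, \cite{PRAP26} obtains minimax bounds independent of the number of exogenous contexts. We allow the state to be the whole history, and we also allow an unknown environment.

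\paragraph{Prophet inequalities from samples.}
This line of work began with \cite{AKW14} and has largely proceeded one family of problems at a time. A single sample gives a constant ratio for XOS auctions \cite{DKLRS24}, recently improved to the optimal $1/2$ \cite{CZh26}. For subadditive auctions it gives $1/120$ \cite{CD26}, while \cite{CC23} approaches $1/6$ with known distributions. For selecting one item, constantly many samples nearly preserve the optimal ratio \cite{CZ24}. We use more samples than these results, but nearly preserve the optimal ratio for every constraint and valuation class.

\paragraph{Information and stability.}
Paired samples with random selector bits come from conditional mutual information \cite{SZ20}. That subsampling makes algorithms stable is known from \cite{Bla23,SBW24}, and the superadditivity we use is familiar from parallel repetition \cite{Raz98}. Resampling hidden randomness to fit a transcript resembles the reductions of \cite{HPWP10,CP15}. Lemma~\ref{lem:hybrid} is in the spirit of the chain rule for Hellinger distance \cite{Jay09}.

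\section{Preliminaries}\label{sec:prelims}

\textbf{Notation.}
For a finite multiset $U$, let $\D_U$ be the uniform distribution on $U$. For a vector $y$, the vector $y_{-j}$ omits coordinate $j$, and $y^{j\leftarrow x}$ replaces it by $x$. Mutual information $I(\cdot\,;\cdot\mid\cdot)$ is measured in nats. The \emph{triangular discrimination} between distributions on a countable set is
\[
\dtri(P,Q)=\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{P(\omega)+Q(\omega)},
\]
where $0/0=0$. By Cauchy--Schwarz, every $f$ with finite second moments satisfies
\begin{equation}\label{eq:cs}
(\E_Pf-\E_Qf)^2\le\dtri(P,Q)\,\big(\E_Pf^2+\E_Qf^2\big).
\end{equation}
If $f$ takes values in $[0,1]$, applying this to $f-1/2$ gives
\begin{equation}\label{eq:tv}
|\E_Pf-\E_Qf|\le\sqrt{\dtri(P,Q)/2}.
\end{equation}

\subsection{Interactive Problems}

An \emph{interactive problem} has a horizon $T$, a domain $\X$, finite action sets $A_1,\dots,A_T$, a feedback set, and a family $\Theta$ of \emph{environments}. We take the domain and the feedback set to be countable to avoid questions of measurability. The inputs $x_1,\dots,x_T$ are independent, with marginals $\DD=(\D_1,\dots,\D_T)$. When all marginals equal $\D$ we write $\D$ for $\DD$. Round $t$ proceeds as follows.
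\begin{enumerate}[itemsep=0pt]
\item The environment announces an index $j_t\in[T]$ that it has not announced before.
\item The input $x_{j_t}$ is revealed, and the learner chooses an action $a_t\in A_t$.
\item The environment returns feedback $o_t$.
\end{enumerate}
In most examples $j_t=t$; the extra freedom covers random arrival orders. The \emph{transcript} is $\omega=(j_t,x_{j_t},a_t,o_t)_{t\le T}$. We write $H_t$ for its prefix ending with $j_t$.

A \emph{learner} specifies the law of each action given the transcript so far. An environment $\theta$ does the same for announcements and feedback, and also specifies a loss $\ell_\theta(\omega)\in[0,1]$. Private state on either side is covered by averaging over it conditionally on the transcript. Define
\[
\eps_\A(\DD)=\sup_{\theta\in\Theta}\E[\ell_\theta(\omega)],
\qquad
\eps^*(\DD)=\min_\A\eps_\A(\DD).
\]
Thus $\eps^*$ is the optimal distribution-fixed loss.\footnote{The minimum is attained. Learners form a compact set in the product topology, and each expected loss is continuous by dominated convergence.} A \emph{semi-supervised} learner also receives samples from the marginals. They are independent of the inputs and hidden from the environment, and the expectation in $\eps_\A$ includes them. Our bounds depend on the \emph{decision length}
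\[
B=\sum_{t=1}^{T-1}\ln|A_t|.
\]

Batch learning from $m$ examples is the case $T=m+1$ in which $\theta$ is the target, the first $m$ actions are trivial, the feedback is the label, and the last action is the prediction. Here $B=0$. In selective sampling the action is whether to request a label, and the environment stops answering once the budget is spent. In contextual bandits $\theta$ is a reward model and $\ell_\theta$ is normalized regret.

\subsection{Relatively Smart Learning}

The following definitions are those of \cite{DP26a,DP26b}, stated for an interactive problem with a fixed horizon and i.i.d.\ inputs.

\begin{definition}[Certifiable rate]
A function $\Cert:\X^T\to[0,1]$ is a \emph{sound certifier} for a learner $\A$ if $\E_{S\sim\D^T}[\Cert(S)]\ge\eps_\A(\D)$ for all $\D$. A rate $\eps(\cdot)$ is \emph{certifiable} if for each $\D$ some learner has a sound certifier $\Cert$ with $\E_{S\sim\D^T}[\Cert(S)]\le\eps(\D)$.
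\end{definition}

\begin{definition}[Relatively smart learner]
A semi-supervised learner $\A$ is \emph{relatively smart with factor $\alpha$ and error $\eta$} if $\eps_\A(\D)\le\alpha\,\eps(\D)+\eta$ for all $\D$ and all certifiable rates $\eps$. It is \emph{smart} if this holds with $\eps^*$ in place of $\eps$.
\end{definition}

\section{Pool Learners Can Be Simulated Online}\label{sec:main}

\begin{definition}[Pool learner]
A \emph{pool learner} $\Pool$ with $n$ decoys assigns a learner $\Pool_U$ to every tuple $U=(U_1,\dots,U_T)$ of multisets of size $n+1$. In a \emph{pooled run}, each $U_j$ consists of the input $x_j$ and $n$ further independent samples from $\D_j$, and the actions are chosen by $\Pool_U$.
\end{definition}

Equivalently, a pooled run draws each $U_j$ from $\D_j^{n+1}$ and then runs $\Pool_U$ with the marginals $\DD_U=(\D_{U_1},\dots,\D_{U_T})$. A pool learner therefore knows the exact conditional law of its inputs. Algorithm~1 imitates it without seeing any input early.

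\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.8pt,arc=8pt]
\textbf{Algorithm 1.} Learner $\replay(\Pool)$.

\smallskip
Name the $2n+1$ samples from $\D_j$ as $y_j$ and $z_{j,i,b}$, for $i\in[n]$ and $b\in\{0,1\}$. For $\sigma\in\{0,1\}^{T\times n}$, let $U(y,\sigma)$ be the tuple of multisets
\[
U_j(y,\sigma)=\{y_j,\ z_{j,1,\sigma_{j,1}},\ \dots,\ z_{j,n,\sigma_{j,n}}\}.
\]
In round $t$, on seeing $x_{j_t}$:
\begin{enumerate}[itemsep=0pt]
\item Overwrite $y_{j_t}$ with $x_{j_t}$.
\item For every $\sigma$, compute $W(\sigma)=\prod_{s<t}\Pool_{U(y,\sigma)}(a_s\mid H_s,x_{j_s})$.
\item Draw $\sigma$ with probability proportional to $W(\sigma)$, or uniformly if $W\equiv0$.
\item Draw $a_t$ from $\Pool_{U(y,\sigma)}(\,\cdot\mid H_t,x_{j_t})$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:main}
Let $\Pool$ be a pool learner with $n\ge1$ decoys. For any marginals and any environment, let $Q$ be the law of the transcript in a pooled run, and let $P$ be its law under $\replay(\Pool)$. Then
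\[
\dtri(P,Q)\le\frac{34B}{n}.
\]
In particular, the expectations under $P$ and $Q$ of any $[0,1]$-valued function of the transcript differ by at most $\sqrt{17B/n}$.
\end{theorem}

The proof is in Section~\ref{sec:pfmain}, and we first describe the idea. Imagine following a pooled run for a while and then handing control to Algorithm~1. If the next input is the one already in the pool, the handover has no effect, because Steps 2 and 3 sample from the posterior of $\sigma$. The only discrepancy is that the real input is fresh. It has had no influence on earlier actions, whereas the pooled input may have had some.

We measure this influence by hiding the pooled input in a pair of independent samples, and asking how much the earlier transcript reveals about which one was used. Until that input is revealed, its pair behaves exactly like the $n$ pairs that supply the decoys. All $Tn$ decoy pairs share $B$ nats of information, so the influences of the $T$ inputs sum to at most $B/n$.

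Adding the $T$ discrepancies by the triangle inequality would lose a factor $\sqrt T$. We avoid this by tracking the \emph{square} of the expected payoff after the handover. Replacing an input matters only to the extent that this payoff varies with the input, and the same variation produces a gain in the second moment. The gain absorbs the error, leaving a term proportional to the influence.

\subsection{Formal Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Fix the marginals and the environment. We realize the pooled run as follows: draw $y$ and $z$ as in Algorithm~1, draw $\sigma$ uniformly, and run $\Pool_{U(y,\sigma)}$ on the inputs $x_j=y_j$. Probabilities and expectations without a subscript refer to this experiment.

We generate each $y_j$ as $\zeta_{j,b_j}$, where $\zeta_{j,0},\zeta_{j,1}$ are independent samples from $\D_j$ and $b_j$ is an independent fair bit. Let $H^j$ be the prefix of the transcript that ends with the announcement of $j$, just before $y_j$ is revealed. Define
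\[
C_j=(z,\,y_{-j},\,\zeta_{j,0},\,\zeta_{j,1}),
\qquad
I_j=I(b_j;H^j\mid C_j).
\]
We first bound the total influence.

\begin{lemma}\label{lem:info}
$\sum_{j=1}^T I_j\le B/n$.
\end{lemma}

\begin{proof}
Fix $j$. The triple $(\zeta_{j,0},\zeta_{j,1},b_j)$ and the $n$ triples $(z_{j,i,0},z_{j,i,1},\sigma_{j,i})$ are i.i.d. Up to the announcement of $j$, the run depends on them only through the multiset $U_j$. Exchanging the first triple with the one indexed by $i$ therefore preserves their joint law with $H^j$ and the other data. The exchange only reorders the entries of $C_j$. Hence, for every $i\in[n]$,
\[
I_j=I(\sigma_{j,i};H^j\mid C_j)
\le I(\sigma_{j,i};H^j\mid C_j,b_j)
=I(\sigma_{j,i};H^j\mid z,y)
\le I(\sigma_{j,i};H_T\mid z,y).
\]
The first inequality holds because $\sigma_{j,i}$ and $b_j$ are independent given $C_j$. The next equality holds because $(b_j,\zeta_{j,1-b_j})$ is independent of $(z,y,\sigma,H^j)$. The last inequality holds because $H^j$ is a function of $H_T$.

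Given $(z,y)$ the bits of $\sigma$ are independent, so subadditivity of entropy gives
\[
n\sum_jI_j\le\sum_{j,i}I(\sigma_{j,i};H_T\mid z,y)\le I(\sigma;H_T\mid z,y).
\]
Expand the last term by the chain rule over the entries of $H_T$. Each input is determined by $y$ and the earlier entries. Each announcement and each feedback is independent of $\sigma$ given $(z,y)$ and the earlier entries. Only $a_1,\dots,a_{T-1}$ contribute, and $a_t$ contributes at most $\ln|A_t|$.
\end{proof}

Next we show that the total influence controls the difference between the two runs.

\begin{lemma}\label{lem:hybrid}
Every function $w$ from transcripts to $[0,1]$ satisfies
\[
(\E_Pw)^2\le\E_Q[w^2]+\frac{17}{2}\sum_{j=1}^TI_j.
\]
\end{lemma}

\begin{proof}
A \emph{state} in round $t$ is a triple $F=(z,y,H_t)$ in which $y$ agrees with the inputs recorded in $H_t$. The behavior of Algorithm~1 and of the environment from round $t$ onward depends on the past only through the state. Start Algorithm~1 in state $F$, and define two expected values of $w$:
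\begin{itemize}[itemsep=0pt]
\item $\overline V_t(F)$, when the inputs of rounds $t,\dots,T$ are all fresh samples;
\item $V_t(F)$, when the input of round $t$ is $y_{j_t}$ and all later inputs are fresh samples.
\end{itemize}
By Step 1 of the algorithm,
\begin{equation}\label{eq:avg}
\overline V_t(z,y,H_t)=\E_{x\sim\D_{j_t}}\big[V_t(z,y^{j_t\leftarrow x},H_t)\big].
\end{equation}

Let $F_t=(z,y,H_t)$ be the state in the pooled run, and set $F_{T+1}=(z,y,\omega)$ and $\overline V_{T+1}(F_{T+1})=w(\omega)$. Given $(z,y,\sigma)$, the probability of $H_t$ is $W(\sigma)$ times a factor from the environment that does not involve $\sigma$. By Bayes' rule, the law of $\sigma$ given $F_t$ is proportional to $W$. So the law of $a_t$ given $F_t$ is exactly the one that Algorithm~1 uses in state $F_t$ on input $y_{j_t}$. It follows that
\[
V_t(F_t)=\E\big[\overline V_{t+1}(F_{t+1})\mid F_t\big].
\]
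Moreover, $\E[\overline V_1(F_1)]=\E_Pw$. Applying Jensen's inequality to these identities and telescoping, we get
\begin{equation}\label{eq:tele}
\E_Q[w^2]-(\E_Pw)^2
\ge\sum_{t=1}^T\E\big[\overline V_{t+1}(F_{t+1})^2-\overline V_t(F_t)^2\big]
\ge\E\Big[\sum_{t=1}^T\big(V_t(F_t)^2-\overline V_t(F_t)^2\big)\Big].
\end{equation}

Every index is announced exactly once, so we may reorder the last sum by index. Fix $j$ and let $t$ be the random round in which it is announced. Write
\[
V(x)=V_t(z,y^{j\leftarrow x},H^j),\qquad v=\E_{x\sim\D_j}[V(x)].
\]
The function $V$ and the number $v$ are determined by $(z,y_{-j},H^j)$. By \eqref{eq:avg}, index $j$ contributes $\E[V(\zeta_{j,b_j})^2-v^2]$ to \eqref{eq:tele}. The unused sample $\zeta_{j,1-b_j}$ has law $\D_j$ and is independent of $(z,y_{-j},H^j)$, so $\E[v\,V(\zeta_{j,1-b_j})]=\E[v^2]$. Therefore
\begin{equation}\label{eq:one}
\E\big[V(\zeta_{j,b_j})^2-v^2\big]
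=\E\Big[\big(V(\zeta_{j,b_j})-v\big)^2+2v\big(V(\zeta_{j,b_j})-V(\zeta_{j,1-b_j})\big)\Big].
\end{equation}

Now condition on $(C_j,H^j)$. This fixes $v\in[0,1]$ and $d=V(\zeta_{j,0})-V(\zeta_{j,1})\in[-1,1]$. Define $\phi$ by $\PP[b_j=0\mid C_j,H^j]=(1+\phi)/2$. The conditional expectation of the first term on the right of \eqref{eq:one} is at least the conditional variance of $V(\zeta_{j,b_j})$, which is $(1-\phi^2)d^2/4$. The conditional expectation of the second term is $2v\phi d$. Their sum is at least
\[
\frac{d^2}{4}-\frac{\phi^2}{4}-2|\phi||d|
=\Big(\frac{|d|}{2}-2|\phi|\Big)^2-\frac{17}{4}\phi^2
\ge-\frac{17}{4}\phi^2.
\]
Since $b_j$ is a fair bit given $C_j$, Pinsker's inequality gives $I_j\ge\E[\phi^2]/2$. Thus \eqref{eq:one} is at least $-\frac{17}{2}I_j$. Summing over $j$ in \eqref{eq:tele} proves the lemma.
\end{proof}

To finish, take $w(\omega)=P(\omega)/(P(\omega)+Q(\omega))$ and write $\Delta=\dtri(P,Q)$. Wherever $P+Q$ is positive we have $w-\frac12=\frac{P-Q}{2(P+Q)}$. Hence
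\[
\E_Pw+\E_Qw=1,\qquad
\E_Pw-\E_Qw=\frac\Delta2,\qquad
\mathrm{Var}_Q(w)\le\E_Q\big[(w-\tfrac12)^2\big]\le\frac\Delta4.
\]
Together with Lemmas~\ref{lem:info} and~\ref{lem:hybrid}, these give
\[
\frac\Delta4\le(\E_Pw)^2-(\E_Qw)^2-\mathrm{Var}_Q(w)=(\E_Pw)^2-\E_Q[w^2]\le\frac{17B}{2n}.
\]
This is the claimed bound, and the last sentence of the theorem follows from \eqref{eq:tv}.\hfill\qed

\section{Relatively Smart and Smart Interactive Learners}\label{sec:smart}

We now apply Theorem~\ref{thm:main} to pool learners that solve their pools optimally.

\subsection{A Relatively Smart Learner for Every Interactive Problem}

\begin{theorem}\label{thm:relative}
For every interactive problem with i.i.d.\ inputs and every $n\ge1$, there is a semi-supervised learner $\A$ with $T(2n+1)$ unlabeled samples such that, for every $\D$ and every certifiable rate $\eps$,
\[
\eps_\A(\D)\le\min\left\{\eps(\D)+\frac Tn+\sqrt{\frac{17B}{n}},\ \ 2\eps(\D)+\frac{2T+51B}{n}\right\}.
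\]
The same bounds hold with $\sup_{\D'}\eps^*(\D')$ in place of $\eps(\D)$.
\end{theorem}

With at most $K\ge2$ actions per round, we obtain factor $1$ and error $\eta$ from $O(T^2\log K/\eta^2)$ unlabeled samples, and factor $2$ and error $\eta$ from $O(T^2\log K/\eta)$. For $B=0$ we recover the $O(m^2/\eta)$ bound of \cite{DP26b}.

\begin{proof}
Let $\Pool$ merge its pools into one multiset $Z$ of size $N=T(n+1)$ and run an optimal learner for $\D_Z$. Let $\A=\replay(\Pool)$.

In a pooled run, $Z$ consists of $N$ i.i.d.\ samples from $\D$, and the inputs are drawn from $Z$ without replacement. Drawing them with replacement changes the joint law of $Z$ and the inputs by at most the probability of a repeated position. So the two laws are within total variation distance $\kappa=T^2/(2N)\le T/(2n)$. For any environment, the expected loss $q$ of the pooled run therefore satisfies
\[
q\le\E_Z[\eps^*(\D_Z)]+\kappa.
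\]
Clearly $\E_Z[\eps^*(\D_Z)]\le\sup_{\D'}\eps^*(\D')$. If $\eps$ is certifiable, let $\A'$ and $\Cert$ witness this at $\D$. Soundness at $\D_Z$ and the same comparison of laws give
\[
\E_Z[\eps^*(\D_Z)]\le\E_Z[\eps_{\A'}(\D_Z)]\le\E_Z\,\E_{S\sim\D_Z^T}[\Cert(S)]\le\E_{S\sim\D^T}[\Cert(S)]+\kappa\le\eps(\D)+\kappa.
\]
Thus $q$ exceeds either benchmark by at most $T/n$.

Let $p$ be the expected loss of $\A$ in the same environment, and put $\Delta=34B/n$. Theorem~\ref{thm:main} gives $p\le q+\sqrt{17B/n}$, which proves the first bound. Since $\ell_\theta^2\le\ell_\theta$, inequality \eqref{eq:cs} also gives $(p-q)^2\le\Delta(p+q)$. Hence $p\le q+\sqrt{2\Delta q}+\Delta\le2q+\frac32\Delta$, which proves the second.
\end{proof}

In many problems the early rounds can supply the unlabeled data. Call a problem \emph{stationary} if $j_t=t$, the same $K$ actions are available in every round, and each environment consists of a feedback law and a cost in $[0,1]$ that depend only on the current input and action. The loss is the average cost. For stochastic contextual bandits and partial monitoring, we may take the cost to be the suboptimality of the action, so that the loss is average regret.

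\begin{corollary}\label{cor:free}
In a stationary problem, let $r(m)$ be the supremum of $\eps^*(\D)$ over $\D$ at horizon $m$. There is an absolute constant $c$ such that, for all $\eta\in(0,1)$ and $T\ge c\,m^2\log K/\eta^3$, some learner with no unlabeled data has loss at most $r(m)+\eta$ at horizon $T$ on every marginal.
\end{corollary}

\begin{proof}
Act arbitrarily for $u=O(m^2\log K/\eta^2)$ rounds and store the inputs. On each subsequent block of $m$ rounds, restart the learner of Theorem~\ref{thm:relative} with these inputs as its unlabeled data. Each complete block has expected average cost at most $r(m)+\eta/2$. The other rounds cost at most $u+m\le\eta T/2$ in total.
\end{proof}

So in every stationary problem, average regret can be made to vanish uniformly over unknown marginals if and only if it can be made to vanish uniformly over known ones.

\subsection{A Smart Learner against Adaptive Adversaries}

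Call a problem \emph{adversarial} if it has the following form. The order is $j_t=t$. After $x_t$ is revealed, an adversary picks a move $e_t$ from a finite set $E_t$ while the learner picks $a_t$. The law of each feedback is a fixed function of the preceding inputs, moves, actions and feedback, and the loss is a fixed function of the whole play. The learner sees the moves only through the feedback. The family $\Theta$ contains \emph{all} randomized rules for choosing $e_t$ from $x_t$ and the earlier rounds. Put $B'=\sum_{t<T}\ln|E_t|$.

\begin{theorem}\label{thm:smart}
For every adversarial problem and every $n\ge1$, there is a semi-supervised learner $\A$ with $2n+1$ samples from each $\D_j$ such that, for all marginals $\DD$,
\[
\eps_\A(\DD)\le\eps^*(\DD)+\sqrt{\frac{17B}{n}}+\sqrt{\frac{17B'}{n}}.
\]
\end{theorem}

\begin{proof}
Let $\Pool_U$ be optimal for $\DD_U$, and let $\A=\replay(\Pool)$. By Theorem~\ref{thm:main},
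\[
\eps_\A(\DD)\le\E_U[\eps^*(\DD_U)]+\sqrt{17B/n}.
\]
Let $\A^*$ be optimal for $\DD$. For each $U$, let $\theta_U$ be an adversary that maximizes the expected loss of $\A^*$ under $\DD_U$; one exists by backward induction.

Now exchange the roles of the players. Regard $U\mapsto\theta_U$ as a pool learner with actions $e_t$ and feedback $(a_t,o_t)$. Its environment consists of $\A^*$ and the feedback law, and its decision length is $B'$. Its pooled run has expected loss $\E_U[\eps_{\A^*}(\DD_U)]$. Algorithm~1 applied to it is, for every fixed value of the samples, a member of $\Theta$. It therefore inflicts expected loss at most $\eps_{\A^*}(\DD)=\eps^*(\DD)$. By Theorem~\ref{thm:main} again,
\[
\E_U[\eps^*(\DD_U)]\le\E_U[\eps_{\A^*}(\DD_U)]\le\eps^*(\DD)+\sqrt{17B'/n}.\qedhere
\]
\end{proof}

For online binary classification, take $A_t=E_t=\{0,1\}$ and let the loss be $\frac12+\frac1{2T}$ times the regret to a class $\mathcal H$. One learner then has regret within $O(\sqrt{T^3/n})$ of the distribution-fixed minimax regret on every marginal, even if $\mathcal H$ has infinite VC dimension. Taking $|E_t|=1$ gives the statement about stochastic control in the introduction.

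\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $T$ be even, let $K\ge2$ be a power of two, and let $0<\eta\le1/16$. There is an interactive problem with $K$ actions per round and a single environment in which $\eps^*$ is certifiable and the following holds. A relatively smart learner with error $\eta$ and $u$ unlabeled samples must have
\[
u+\frac T2>\frac{T^2\log_2K}{1536\,\eta^2}\quad\text{if its factor is $1$,}
\qquad\text{and}\qquad
u+\frac T2>\frac{T^2\log_2K}{64\,\eta}\quad\text{for any factor.}
\]
\end{theorem}

The learner spends the first half of the rounds writing down a hypothesis of $\Theta(T\log K)$ bits, which is tested in the second half. The classical PAC lower bounds say how many informative samples this requires. We gain another factor of $T$ by making informative inputs rare. The theorem also shows that the order $\sqrt{B/n}$ in Theorems~\ref{thm:main} and~\ref{thm:smart} cannot be improved.

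\begin{proof}
Let $m=T/2$, $d=m\log_2K$, and $\X=\{\bot\}\cup([d]\times\{\pm1\})$. The order is $j_t=t$ and there is no feedback. The first $m$ actions encode a vector $g\in\{\pm1\}^d$. If the last $m$ inputs all equal $\bot$, the loss is $0$. Otherwise let $(i,s)$ be the first of them that does not. The loss is $1$ if $g_i\ne s$ and $0$ if $g_i=s$.

For every marginal, some fixed $g$ is optimal. Its loss is a function of the inputs alone, and this function is a sound certifier. So $\eps^*$ is certifiable.

For $\lambda\in\{\pm1\}^d$ and $\beta,\gamma\in(0,1]$, let $\D_\lambda$ output $\bot$ with probability $1-\gamma/m$. Otherwise it outputs $(i,s)$, where $i$ is uniform and $s=\lambda_i$ with probability $(1+\beta)/2$. The last $m$ inputs include a pair with probability $p\ge1-e^{-\gamma}>\gamma/2$. The vector $\lambda$ is optimal, and the excess loss of a learner is
\begin{equation}\label{eq:excess}
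p\beta\cdot\frac1d\sum_{i=1}^d\PP[g_i\ne\lambda_i].
\end{equation}
Here $g$ is a randomized function of $N=u+m$ samples from $\D_\lambda$. Draw $\lambda$ uniformly at random.

For the first bound take $\gamma=1$ and $\beta=8\eta\le1/2$. Flipping $\lambda_i$ changes $\D_\lambda$ by KL divergence $\frac{\beta}{md}\ln\frac{1+\beta}{1-\beta}\le\frac{3\beta^2}{md}$. If $N\le md/(6\beta^2)$, Pinsker's inequality shows that the two laws of the $N$ samples are within total variation distance $1/2$. Then $\PP[g_i\ne\lambda_i]\ge1/4$ for every $i$, so \eqref{eq:excess} exceeds $\beta/8=\eta$ for some $\lambda$. Hence $N>md/(384\eta^2)$.

For the second bound take $\beta=1$ and $\gamma=8\eta$, so that $\eps^*(\D_\lambda)=0$. If $N\le md/(2\gamma)$, each index $i$ is absent from the $N$ samples with probability at least $1/2$. Again $\PP[g_i\ne\lambda_i]\ge1/4$, so \eqref{eq:excess} exceeds $\gamma/8=\eta$ for some $\lambda$. Hence $N>md/(16\eta)$. Substituting $md=T^2\log_2K/4$ gives both claims.
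\end{proof}

\section{Every Prophet Inequality Holds with Samples}\label{sec:prophet}

An \emph{allocation problem} has $T$ agents and a set $A$ of $K\ge2$ actions, including a null action $\bot$. A nonempty set $\mathcal F\subseteq A^T$ of assignments is feasible, and it is closed under replacing any coordinate by $\bot$. The input of agent $j$ is a valuation $x_j:A\to[0,\infty)$ with $x_j(\bot)=0$, taken from a countable class $\mathcal V_j$. Agents arrive in an order drawn from a known distribution, independently of the valuations. This includes fixed and uniformly random orders. Each agent receives an action on arrival, and the resulting assignment must be feasible.

The welfare $\wel$ is the total value that the agents receive, and $\off(x)$ is the maximum welfare of a feasible assignment for the profile $x$. An algorithm is \emph{$\rho$-competitive} for a distribution if $\E[\wel]\ge\rho\,\E[\off]$. For example, a combinatorial auction with $k$ items has $K=2^k$.

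\begin{theorem}\label{thm:prophet}
Let $0<\eta<\rho\le1$. Suppose that an allocation problem has a $\rho$-competitive online algorithm for each finitely supported product distribution. Then a single online algorithm, given $O(T\log K\cdot\eta^{-3}\log(2/\eta))$ samples from each agent, is $(\rho-\eta)$-competitive for every product distribution with $\E[\off]<\infty$.
\end{theorem}

The difficulty is that most of the optimum may come from huge valuations that never appear in the samples. We therefore choose a pool learner that also leaves room for every possible rare arrival. The minimax theorem provides one. We simulate it on the ordinary valuations and serve the first huge valuation greedily.

\subsection{Formal Proof of Theorem~\ref{thm:prophet}}

Set $\delta=\eta/7$. The \emph{size} $|v|_j$ of $v\in\mathcal V_j$ is the maximum of $v(a_j)$ over $a\in\mathcal F$. In a run of an online algorithm, let $R_j(v)\in[0,|v|_j]$ be the largest value under $v$ of an action that could feasibly be given to $j$ when $j$ arrives.

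A \emph{perturbation} is a measure $\mu$ on pairs $(j,v)$ with $v\in\mathcal V_j$, with total mass at most $\delta$ and with $L_\mu=\sum_{j,v}\mu(j,v)|v|_j$ finite. It defines a function of the transcript,
\[
G_\mu=\wel+\sum_{j,v}\mu(j,v)R_j(v),\qquad 0\le G_\mu\le\off+L_\mu.
\]
To \emph{apply} $\mu$ to a random profile $x$, we treat the agents independently of each other and of $x$. With probability $\mu(j,v)$ we \emph{flag} agent $j$ and replace its valuation by $v$. The resulting profile $\tilde x$ satisfies
\begin{equation}\label{eq:perturb}
(1-\delta)\big(\E[\off(x)]+L_\mu\big)\le\E[\off(\tilde x)]\le\E[\off(x)]+L_\mu.
\end{equation}
The upper bound holds because a flagged agent adds at most its size. For the lower bound, no agent is flagged with probability at least $1-\delta$. With probability at least $(1-\delta)\mu(j,v)$, agent $j$ alone is flagged and gets the valuation $v$. These events are disjoint.

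The next lemma supplies the pool learner. Its proof is in Appendix~\ref{app:robust}.

\begin{lemma}\label{lem:robust}
For every finitely supported product distribution there is an online algorithm such that $\E[G_\mu]\ge(\rho-2\delta)(\E[\off]+L_\mu)$ for all perturbations $\mu$ simultaneously.
\end{lemma}

Let $\Pool_U$ be this algorithm for $\DD_U$, extended to play $\bot$ on histories that it reaches with probability zero. Then $\replay(\Pool)$ always makes feasible choices. Put
\[
r=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad n=\lceil68\,(4+2r)\,\delta^{-2}\,T\ln K\rceil.
\]
Our algorithm has three steps.
\begin{enumerate}[itemsep=0pt]
\item Draw $r$ profiles, and let $\tau$ be the largest size of a valuation in them. Call a valuation \emph{small} if its size is at most $\tau$, and \emph{large} otherwise.
\item Draw $4n+2$ more samples from each agent and keep the first $2n+1$ small ones. If some agent has too few, assign $\bot$ to everyone.
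\item Run $\replay(\Pool)$ with these samples as long as the arriving valuations are small. Give the first large valuation its best feasible action, and give $\bot$ to all later agents.
\end{enumerate}
It uses $r+4n+2$ samples per agent, as required. Let $M$ be the expected offline optimum under the true marginals.

We first examine the threshold. No size in a profile exceeds the optimum of that profile, so $\E[\tau]\le rM$. Let $q(s)=\sum_j\PP[|x_j|_j>s]$, and let $s^*$ be the least $s\ge0$ with $q(s)\le\delta$. For $0\le s<s^*$ we have $\PP[\tau\le s]\le e^{-rq(s)}\le\delta$. Hence $q(\tau)\le\delta$ with probability at least $1-\delta$.

Fix such a $\tau$. By Markov's inequality, Step 2 fails for agent $j$ with probability at most $2\,\PP[|x_j|_j>\tau]$, so it succeeds for all agents with probability at least $1-2\delta$. On success, the kept samples are independent draws from $\D'_j$, the law $\D_j$ conditioned on being small. Let $\mu(j,v)=\D_j(v)$ for large $v$, and $\mu(j,v)=0$ for small $v$. Applying $\mu$ to $x\sim\prod_j\D'_j$ produces the true distribution. With $S=\E[\off(x)]$, inequality \eqref{eq:perturb} gives
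\[
M\le S+L_\mu\le2M.
\]

We next bound the variance of $\off(x)$. The Efron--Stein inequality \cite[Section 3.1]{BLM13} states that $\mathrm{Var}(Y)\le\sum_j\E[(Y-Y_j)^2]$ whenever $Y$ is a square-integrable function of independent variables and each $Y_j$ is a function of all but the $j$th. Take $Y=\off(x)$, and let $Y_j$ be the optimum when agent $j$ must receive $\bot$. If $a^*$ is optimal for $x$, then $0\le Y-Y_j\le x_j(a_j^*)\le\tau$. So $\mathrm{Var}(Y)\le\tau S$, and
\[
\E\big[(\off(x)+L_\mu)^2\big]\le4M^2+2\tau M.
\]

Let $P$ and $Q$ be as in Theorem~\ref{thm:main} for the marginals $\D'_j$. Averaging Lemma~\ref{lem:robust} over the pools gives $\E_Q[G_\mu]\ge(\rho-2\delta)(S+L_\mu)\ge(\rho-2\delta)M$. The inputs have law $\prod_j\D'_j$ under both $P$ and $Q$, so Theorem~\ref{thm:main} and \eqref{eq:cs} give
\[
\E_P[G_\mu]\ge(\rho-2\delta)M-\xi(\tau),
\qquad\text{where}\quad
\xi(\tau)=\sqrt{\frac{68B}{n}\,(4M^2+2\tau M)}.
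\]

Couple Step 3 on $\tilde x$ with a complete run of $\replay(\Pool)$ on $x$. If no agent is flagged, Step 3 earns the welfare of that run. If agent $j$ alone is flagged, with valuation $v$, it earns at least $R_j(v)$. Its expected welfare is therefore at least $(1-\delta)\E_P[G_\mu]$.

It remains to average over $\tau$. By concavity and the choice of $n$, we have $\E[\xi(\tau)]\le\xi(rM)\le\delta M$. Welfare is nonnegative when Step 1 or Step 2 goes wrong, so the expected welfare of the algorithm is at least
\[
(1-\delta)^2(1-2\delta)(\rho-2\delta)M-\delta M\ge(\rho-7\delta)M=(\rho-\eta)M.
\]
This completes the proof.\hfill\qed

\section{AI Disclosure}
The results, proofs and text of this paper were produced by an AI system.

\appendix

\section{Missing Proof from Section~\ref{sec:prophet}}

\subsection{Proof of Lemma~\ref{lem:robust}}\label{app:robust}

Let $x$ be drawn from the given distribution and put $S=\E[\off(x)]$. First fix a finitely supported perturbation $\mu$, and let $\tilde x$ be the result of applying it to $x$. The law of $\tilde x$ is a finitely supported product distribution, so it has a $\rho$-competitive algorithm. By \eqref{eq:perturb}, this algorithm earns at least $\rho(1-\delta)(S+L_\mu)$ in expectation on $\tilde x$.

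Run the algorithm on both $x$ and $\tilde x$, with the same order and the same random choices. Let $\wel$, $R_j$ and $G_\mu$ refer to the run on $x$. If no agent is flagged, the two runs agree. Otherwise they agree until the first flagged agent $j$ arrives. In the run on $\tilde x$, this agent receives value at most $R_j(\tilde x_j)$. The unflagged agents together receive at most $\off(x)$, and every other flagged agent receives at most its size. The welfare on $\tilde x$ is therefore at most
\[
\wel+\sum_{j\text{ flagged}}\Big(R_j(\tilde x_j)+\off(x)+\sum_{i\ne j\text{ flagged}}|\tilde x_i|_i\Big).
\]
The flags and replacements are independent across agents and independent of the run on $x$. So this expression has expectation at most $\E[G_\mu]+\delta(S+L_\mu)$. Since $\rho\le1$, we conclude that
\begin{equation}\label{eq:game}
\E[G_\mu]-(\rho-2\delta)(S+L_\mu)\ge0.
\end{equation}

It remains to make the algorithm independent of $\mu$. We use the following case of Fan's minimax theorem \cite{Fan53}: if $f$ is affine in each argument on the product of a finite-dimensional simplex and a convex set, then $\max_a\inf_bf(a,b)=\inf_b\max_af(a,b)$. There are finitely many deterministic online algorithms on the support of $x$, so the randomized ones form a simplex. The finitely supported perturbations form a convex set, and the left side of \eqref{eq:game} is affine in the algorithm and in $\mu$. Hence one algorithm satisfies \eqref{eq:game} for all finitely supported perturbations. By monotone convergence it satisfies \eqref{eq:game} for all perturbations.\hfill\qed

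\end{document}
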